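\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\gr}{{\downarrow}}

\title{A Direct Proof of Implicit Learning with Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit learning answers logical queries from examples without first building a hypothesis. Rader, Mocanu, Belle and Juba showed that it remains possible when each example reveals only intervals around the true values. Their proof combines a restriction property of the logic with Hoeffding's inequality, and their application to optimisation also uses a theorem of Talagrand. We give a proof that needs none of these results. It compares the actual run of the algorithm with a run whose failure rate equals the acceptance threshold. One integral bounds both kinds of error, with exactly the original sample size. The same inequality gives the optimisation guarantee, with no additional examples.
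\end{abstract}

\section{Introduction}

A sensor seldom reports an exact value. More often it gives a range, and sometimes it gives nothing. A reasoner that relies on such readings has to combine them with its background knowledge, and should be able to say how far its conclusions can be trusted.

The PAC-Semantics of \citet{valiant} provides a standard for this: a conclusion must hold on most of the distribution that generates the data. Following \citet{khardon}, \citet{juba} showed that the standard can be met without writing down any learned rule. His algorithm, DecidePAC, tries to prove the query once per example and counts the failures. \citet{rader} extended the guarantee to interval-valued examples in linear arithmetic, and used it to build an optimisation algorithm, OptimisePAC.

The published proofs are short because they import their ingredients. The proof of the main theorem of Rader et al.\ passes through formulas restricted by an example and then follows Juba, who applies Hoeffding's inequality to each kind of error. All the quantitative content lies in that inequality. Their optimisation theorem needs a separate argument, by VC dimension and uniform convergence.

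\subsection*{Theoretical Contributions}
\begin{compactenum}
\item A complete proof of the implicit learning theorem from the definitions, with the original constants (Theorem~\ref{thm:learn}).
\item A derivation of the optimisation guarantee from the last line of that proof, with the same explicit sample size (Theorem~\ref{thm:opt}).
\end{compactenum}
The idea is that DecidePAC errs only when its threshold $\epsilon$ lies between the true and the observed failure rate. Moving the true rate to $\epsilon$ then makes the observed count at least $1/\delta$ times as likely. Probabilities still sum to one after the move, so the misleading counts had total probability at most $\delta$. This is a likelihood-ratio argument, a known technique whose sources we give in Section~\ref{sec:related}.

\section{Preliminaries}

\subsection{Logic}
Formulas have $n$ variables ranging over an ordered domain $\Sigma$. The intended case is linear arithmetic over $\mathbb{R}$, but the syntax plays no part in the proofs. An \emph{assignment} is a point $\pmb{\rho}\in\Sigma^n$. We write $\psi\models\alpha$ if every assignment satisfying $\psi$ satisfies $\alpha$. A \emph{knowledge base} (KB) is a conjunction of constraints. A \emph{decision procedure} $A$ is a sound and complete test for entailment in the fragment under consideration.

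\subsection{PAC-Semantics}
\begin{definition}[Validity \citep{valiant}]
A formula is \emph{$(1-\epsilon)$-valid} for a distribution $D$ on $\Sigma^n$ if an assignment drawn from $D$ satisfies it with probability at least $1-\epsilon$.
\end{definition}
Throughout, $\epsilon,\gamma,\delta\in(0,1)$. As usual, the events defined by satisfaction and entailment are taken to be measurable.

\section{Use Case Example}

A hoist carries two crates of weights $x$ and $y$. The KB $\Delta$ says $0\le y\le 40$, and the query $\alpha$ is $x+y\le 100$. Together with $\Delta$, the unstated rule $I:(x\le 60)$ would prove $\alpha$.

The reading $50\le x\le 55$ implies $I$, so it lets a solver prove $\alpha$ without knowing $I$ or observing $y$. If the true weights are $(70,35)$, no correct reading lets the solver prove $\alpha$, because the true weights are a countermodel. Thus the solver fails at least as often as $\Delta\Rightarrow\alpha$ is false, and at most as often as the reading leaves $I$ unconfirmed. These two facts are all the logic we shall need.

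\section{Analysing the Learning Model}

We use the model of \citet{rader}.

\begin{definition}[Blurring and grounding]
A \emph{blurring process} $\mathbf{B}$ is a random map that takes an assignment $\pmb{\rho}$ to a list $\phi$ of $n$ closed intervals, possibly unbounded, the $i$th of which contains $\pmb{\rho}_i$. We call $\phi$ an \emph{example}, and write $\mathbf{B}(D)$ for its distribution when $\pmb{\rho}$ is drawn from $D$. The formula $\phi\gr$ states that each variable lies in its interval. In particular, $\pmb{\rho}$ satisfies $\phi\gr$.
\end{definition}

\begin{definition}[Witnessing and failure]
An example $\phi$ \emph{witnesses} a formula $I$ if $\phi\gr\models I$. Given a KB $\Delta$ and a query $\alpha$, the example \emph{fails} if $\Delta\wedge\phi\gr\not\models\alpha$.
\end{definition}

Algorithm~\ref{alg:decide} rejects exactly when more than $\epsilon m$ of its $m$ examples fail.\footnote{The pseudocode of \citet{rader} labels the counted outcome UNSAT. Their proof and worked example make clear that what is counted is non-entailment, as here.}

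\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{procedure $A$, KB $\Delta$, query $\alpha$, threshold $\epsilon$, examples $\phi^{(1)},\dots,\phi^{(m)}$}
$j\leftarrow 0$\;
\For{$k=1,\dots,m$}{
  \lIf{$A$ reports $\Delta\wedge\phi^{(k)}\gr\not\models\alpha$}{$j\leftarrow j+1$}
  \lIf{$j>\lfloor\epsilon m\rfloor$}{\Return Reject}
}
\Return Accept\;
\caption{DecidePAC}
\label{alg:decide}
\end{algorithm}

\begin{theorem}[Implicit learning \citep{rader}]\label{thm:learn}
Fix a KB $\Delta$, a query $\alpha$, a distribution $D$, a blurring process $\mathbf{B}$ and a decision procedure $A$. Run DecidePAC on $m=\lceil\frac{1}{2\gamma^2}\ln\frac1\delta\rceil$ independent examples from $\mathbf{B}(D)$. With probability at least $1-\delta$:
\begin{compactenum}[(i)]
\item if $\Delta\Rightarrow\alpha$ is not $(1-\epsilon-\gamma)$-valid for $D$, the answer is Reject;
\item if some KB $I$ with $\Delta\wedge I\models\alpha$ is witnessed with probability at least $1-\epsilon+\gamma$ under $\mathbf{B}(D)$, the answer is Accept.
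\end{compactenum}
DecidePAC calls $A$ at most $m$ times, so it runs in polynomial time whenever $A$ does.
\end{theorem}

\begin{proof}
The running time is immediate. Let $p$ be the probability that an example fails. If the hidden assignment satisfies $\Delta\wedge\neg\alpha$, its example fails, because that assignment also satisfies $\phi\gr$. So $p>\epsilon+\gamma$ in case (i). In case (ii), an example that witnesses $I$ does not fail, because $\Delta\wedge\phi\gr\models\Delta\wedge I\models\alpha$. So $p\le\epsilon-\gamma$. The cases are therefore exclusive, and we may assume that one of them holds. If $p\in\{0,1\}$ the answer is almost surely right, so let $0<p<1$.

Exactly $j$ examples fail with probability $w_j(p)$, where $w_j(t)=\binom mj t^j(1-t)^{m-j}$. Let $W$ be the set of counts $j$ that give the wrong answer. For $j\in W$ we have $j/m\le\epsilon<p$ or $p<\epsilon<j/m$. Hence, for $t$ strictly between $p$ and $\epsilon$, both $j-mt$ and $m(\epsilon-t)$ have the sign of $\epsilon-p$, and the first is at least as large in absolute value. Since $t(1-t)\le\frac14$, for either order of $p$ and $\epsilon$ we get
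\begin{equation}\label{eq:integral}
\ln\frac{w_j(\epsilon)}{w_j(p)}
=\int_p^\epsilon\frac{j-mt}{t(1-t)}\,dt
\;\ge\;\int_p^\epsilon 4m(\epsilon-t)\,dt
=2m(\epsilon-p)^2\;\ge\;\ln\frac1\delta .
\end{equation}
Thus $w_j(p)\le\delta\,w_j(\epsilon)$ for every $j\in W$, and
\begin{equation}\label{eq:sum}
\Pr[\text{wrong answer}]=\sum_{j\in W}w_j(p)\;\le\;\delta\sum_{j\in W}w_j(\epsilon)\;\le\;\delta,
\end{equation}
as required.
\end{proof}

The proof forms no restricted formula, computes no exponential moment and optimises no auxiliary parameter. It also treats the two kinds of error in one calculation. The next section uses the middle bound in \eqref{eq:sum}, which says more than Hoeffding's inequality does.

\section{Applying the Analysis to Optimisation}

Fix an objective $f$, a KB $\Delta$ and one sample. For rational $b$, let $Q(b)$ be the answer of DecidePAC to the query $f\le b$ on that sample. OptimisePAC (Algorithm~\ref{alg:opt}) locates the point where $Q$ changes, by doubling and then bisection. We describe maximisation; to minimise, apply it to $-f$ and negate the output.

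\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{procedure $A$, KB $\Delta$, objective $f$, threshold $\epsilon$, accuracy $a\in\mathbb{Z}^+$, examples $\phi^{(1)},\dots,\phi^{(m)}$}
\eIf{$Q(0)$ accepts}{
  $(l,u)\leftarrow(-1,0)$\;
  \lWhile{$Q(l)$ accepts}{$(l,u)\leftarrow(2l,l)$}
}{
  $(l,u)\leftarrow(0,1)$\;
  \lWhile{$Q(u)$ rejects}{$(l,u)\leftarrow(u,2u)$}
}
\For{$a$ rounds}{
  $c\leftarrow(l+u)/2$\;
  \leIf{$Q(c)$ accepts}{$u\leftarrow c$}{$l\leftarrow c$}
}
\Return $l$\;
\caption{OptimisePAC}
\label{alg:opt}
\end{algorithm}

The queries now depend on the sample, so Theorem~\ref{thm:learn} cannot simply be applied to each in turn. This is where \citet{rader} use uniform convergence. We use instead the fact that the error events of each kind are nested.

\begin{theorem}[Optimisation; cf.\ \citealp{rader}]\label{thm:opt}
Draw $m=\lceil\frac{1}{2\gamma^2}\ln\frac1\delta\rceil$ independent examples from $\mathbf{B}(D)$. With probability at least $1-\delta$, statements (i) and (ii) of Theorem~\ref{thm:learn} hold simultaneously for all queries $f\le b$ with $b\in\mathbb{Q}$. On this event, if OptimisePAC halts with final values $l$ and $u$, then:
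\begin{compactenum}[(a)]
\item for every KB $I$ witnessed with probability at least $1-\epsilon+\gamma$, some assignment satisfying $\Delta\wedge I$ has $f>l$;
\item $\Delta\Rightarrow(f\le u)$ is $(1-\epsilon-\gamma)$-valid.
\end{compactenum}
The algorithm halts unless $Q$ is constant. With $L=\max(1,|l|)$, it ends with $u-l\le 2^{-a}L$ after at most $m(a+3+\log_2L)$ calls to $A$.
\end{theorem}

\begin{proof}
Put $r=\sum_{j\le\epsilon m}w_j(\epsilon)$, and let $E_b$ be the event that $Q(b)$ accepts. By \eqref{eq:sum}, $\Pr[E_b]\le\delta r$ if the query $f\le b$ falls under case (i), and $\Pr[\overline{E_b}]\le\delta(1-r)$ if it falls under case (ii).

Raising $b$ cannot create a failure, so the events $E_b$ are nested, and so are their complements. The probability of a countable union of nested events is the supremum of their probabilities, since every nonempty finite subunion is one of the events. Hence some query is wrongly accepted with probability at most $\delta r$, and some query is wrongly rejected with probability at most $\delta(1-r)$. These bounds add up to $\delta$.

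From the end of the doubling phase onwards, $Q(l)$ rejects and $Q(u)$ accepts. If no answer is wrong, then $f\le l$ does not fall under case (ii), which is (a), and $f\le u$ does not fall under case (i), which is (b).

Finally, a non-constant $Q$ accepts all sufficiently large $b$ and rejects all sufficiently negative $b$. The while loop then stops, say after $k$ updates, and $Q$ is evaluated $k+2+a$ times in all. If $k=0$, bisection starts from an interval of length $1$. Otherwise it starts from an interval of length $2^{k-1}$ whose points have absolute value at least $2^{k-1}$. In both cases the length is at most $L$ and $k\le1+\log_2L$, which gives the remaining claims.
\end{proof}

Conclusions (a) and (b) are those established by \citet{rader}, who leave the constant in the sample size unspecified. Their time bound of $O(ma)$ calls covers the bisection, and we have added the doubling phase. The addition is necessary. Take $\Delta=\top$ and $f=x$. Exact observations of $x=2^N$ force $N$ doublings, and if $x$ is never observed the loop does not end. Note also that when the search starts from $[-1,0]$ or $[0,1]$, the $a$ bits of accuracy are counted from the binary point.

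\section{Related Work}\label{sec:related}

The proof draws on work in logic and in probability. In logic, DecidePAC and the idea of bounding its failure rate by a countermodel on one side and a witnessed KB on the other are due to \citet{juba}. He treats limited proof systems, for which closure under restrictions is a real hypothesis. Restrictions were retained in the extensions to first-order logic \citep{belle}, to satisfiability modulo theories \citep{smt} and to intervals \citep{rader}. The first paragraph of our proof of Theorem~\ref{thm:learn} is what remains of Juba's argument when entailment and witnessing are both semantic. The epistemic version of \citet{multi} likewise conjoins observations directly, and then appeals to \citet{hoeffding}. For a reader who takes Hoeffding's inequality as given, the saving in Theorem~\ref{thm:learn} is only the removal of restrictions. The larger saving is in the proof written out in full, where \eqref{eq:integral} replaces the exponential-moment argument.

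In probability, comparing likelihoods outcome by outcome is a classical technique. \citet{chen} develops it systematically. His Theorems 1 and 4 keep the probability of the event under the comparison distribution, as \eqref{eq:sum} does, so we do not claim \eqref{eq:sum} as a new inequality. \citet{mulzer} surveys five proofs of Chernoff's bound, of which the encoding argument in his Section 3.4 is closest to ours. It uses monotonicity of the likelihood ratio in $j$ to reach an upper-tail bound in terms of relative entropy. Pinsker's inequality and a reflection are then needed to obtain the exponent $2m\gamma^2$ for both tails. Line \eqref{eq:integral} merges these steps by applying the estimate $t(1-t)\le\frac14$, familiar from the calculus proof of Pinsker's inequality, directly to the likelihood. \citet[Section 4]{henzi} use the same derivative estimate for beta densities.

For optimisation, \citet{rader} bound a VC dimension and invoke \citet{talagrand}. The point that OptimisePAC locates is a sample quantile, and reducing the deviations of a sample quantile to two binomial tails is standard \citep[Section 2.3.2]{serfling}. Our nested events are a form of that reduction. Bounding each tail by Hoeffding's inequality would require $\ln\frac2\delta$ in the sample size. The complementary weights $r$ and $1-r$ are what allow $\ln\frac1\delta$.

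\section{Conclusion}

The implicit learning theorem for interval data follows from two observations about entailment and one integral. Because the resulting error bounds add up to $\delta$, the sample that suffices for one query also suffices for every bound on an objective at once. The arguments use nothing about an example except that it is a formula true of the hidden assignment. They therefore apply unchanged to any such observations that the decision procedure can handle.

\end{document}
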